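\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{exx}[theo]{Example}
\newtheorem{defi}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Qb}{\overline Q}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\re}{Re}

\title{Nonparametric identification of a dependent and censored first hitting-time model with fixed thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
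\maketitle

\begin{abstract}
We study two competing durations, defined as the times at which the components of a bivariate non-decreasing pure-jump L\'evy process cross fixed thresholds. Only the first crossing is observed. The L\'evy measure is unknown, the jump sizes are dependent, and a regularity condition is imposed near the origin only. We prove that the law of the event time is identifiable if and only if the censoring threshold takes infinitely many values in the population. These values may lie in an arbitrarily short interval. When ties are recorded, the joint law of the durations is identified as well. The result covers compound Poisson, gamma and inverse Gaussian degradation. In the compound Poisson case it gives the consistency of a nonparametric likelihood estimator.
\end{abstract}

\noindent\textit{Some key words:} Survival analysis, dependent censoring, first hitting-time model, nonparametric identification, subordinator, convolution powers.

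\section{Introduction}

In many follow-up studies, the event of interest can be hidden by another event that shares its causes. The data then do not determine the law of the event time \cite{Tsi75}, and some structure must be added. One may fix the copula of the two times \cite{ZK95}, or take a parametric copula with parametric or semiparametric margins \cite{CVK23,DVK24}. One may also use covariates that move the two risks in two independent directions \cite{HH89,AB03}. A single covariate acting on the censoring time has recently been shown to suffice if the copula is Archimedean and free of the covariate \cite{Ted26}. For an unrestricted copula, exclusion restrictions identify ratios of covariate effects \cite{SLW26}.

First hitting-time (FHT) models take another route. Each duration is the time at which a latent degradation process reaches a threshold \cite{LW06}, and the dependence comes from the process. Nonparametric identification results are available when the thresholds are random. They concern a scalar L\'evy process without upward jumps in \cite{Abb12,AY26}, and a bivariate subordinator with exponential thresholds in \cite{Liu20}. In these models the Laplace exponent of the process appears explicitly in the law of the data. No such formula exists for a process that jumps over a fixed level. This case was studied by Escobar-Bach, Popier and Sahin \cite{EPS25a}, for two compound Poisson processes with common jump times and \emph{independent} jump sizes. They identify the intensity and the probabilities of not crossing in $n$ jumps, by means of ratio limits that they later extended in \cite{EPS25b}. They point out the difficulty of recovering the jump laws from these probabilities, and their estimation theory assumes an identifiable parametric family. Independence of the sizes is essential to their argument. It means that the damage done by a shock to one marker says nothing about the damage it does to the other.

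In this paper we remove both the independence and the parametric form, and we determine exactly when the model is identifiable. The extra information we use is that subjects do not all start at the same distance from the censoring level. Let $\cZ\subset(0,\infty)$ be the set of these distances, assumed compact. We prove that \emph{the law of the event time is identifiable if and only if $\cZ$ is infinite}. A convergent sequence of thresholds is enough, so there is no need for subjects who are almost never censored. The data then determine the L\'evy measure on the whole rectangle below the thresholds, where it may be atomic or singular away from the origin. Processes with infinitely many jumps are also covered. Conversely, for every finite $\cZ$, the independent exponential model fitted in \cite{EPS25a} produces exactly the same data as smooth dependent models in which the event occurs stochastically earlier, or later.

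The reason is geometric. A long-term survivor has received many very small shocks and only a few others. The law of the small shocks weights the others along a family of curves, which are hyperbolas in the simplest case. Moving the threshold turns these curves, and we face a nonlinear problem of limited-angle tomography. Our dichotomy is thus an analogue of R\'enyi's theorem that infinitely many projections determine a compactly supported planar law \cite{Ren52}. The idea of touching the support with a curve and localizing with a Gaussian comes from support theorems for Radon transforms and from analytic microlocal analysis \cite{Str82,BQ87,Sjo82}. Those theorems do not apply here, because the curves are only asymptotic and the kernel is itself the unknown. The probabilistic result behind our work states that the distribution functions of the convolution powers of a bivariate law, known along a convergent sequence of points, determine this law on a rectangle. Related uniqueness theorems use the powers on a whole half-line or cone \cite{CD17,Kwa19,Paw22}.

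Section \ref{sec:model} describes the model, and Section \ref{sec:functions} gives the law of the outcome and the regularity condition. Section \ref{sec:ident} contains the identification theorem and its converse. Section \ref{sec:mle} deals with estimation. The proofs are collected in Section \ref{sec:proofs}.

\section{Model and settings}\label{sec:model}

Let $Q=(0,\infty)^2$ and $\Qb=[0,\infty)^2$. Inequalities between vectors are read coordinatewise. The latent process $L_t=(L_{t,1},L_{t,2})$ is a bivariate subordinator without drift. Its L\'evy measure $\nu$ is carried by $\Qb\setminus\{0\}$ and integrates $1\wedge|y|$, and
\[
\EE[e^{-s\cdot L_t}]=e^{-t\Phi(s)},\qquad \Phi(s)=\int(1-e^{-s\cdot y})\,\nu(dy).
\]
We write $P_t$ for the law of $L_t$. If $\nu=\lambda\mu$ with $\mu$ a probability measure, $L$ is a compound Poisson process with intensity $\lambda$ and jump law $\mu$. In \cite{EPS25a}, the jump law is a product.

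For thresholds $x,z>0$, the event time and the censoring time are
\[
T=\inf\{t\ge0:\ L_{t,1}\ge x\},\qquad C=\inf\{t\ge0:\ L_{t,2}\ge z\}.
\]
We observe $Y=\min\{T,C\}$ and an indicator $\Delta$. Following \cite{EPS25a}, we distinguish two schemes.
\begin{align*}
\textbf{Model I:}&\quad \Delta=\one_{\{T\le C\}},\\
\textbf{Model II:}&\quad \Delta=\one_{\{T<C\}}+2\cdot\one_{\{T=C\}}.
\end{align*}

\paragraph{Statistical context}
The measure $\nu$ and the threshold $x$ are common to all subjects. The threshold $z$ is observed and ranges over a set $\cZ\subset(0,\infty)$. For instance, $z$ may be the gap between the value of a marker at admission and the level that triggers an intervention. A quantity is \emph{identifiable} in a class of L\'evy measures if it takes the same value for any two members of the class that give the same law of $(Y,\Delta)$ for every $z\in\cZ$.

\section{Analysis of the model functions}\label{sec:functions}

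For a measure $\rho$ on $\Qb$ and a function $h$, we write
\[
\widehat\rho(s)=\int e^{-s\cdot y}\rho(dy),\qquad (\rho*h)(b)=\int h(b-y)\,\rho(dy).
\]
Thus $(\rho*\one_Q)(b)=\rho\{y<b\}$. The tail functions of $\nu$ are defined for $y\in Q$ by
\[
\Pi_1(y)=\nu\{(u,v):u\ge y_1\},\quad \Pi_2(y)=\nu\{(u,v):v\ge y_2\},\quad
\Pi_0(y)=\nu\{(u,v):u\ge y_1\text{ or }v\ge y_2\},
\]
and are set to $0$ outside $Q$. They are locally integrable.

\begin{lemma}[Law of the outcome]\label{lem:density}
Let $b=(x,z)$. Then $\PP[Y>t]=(P_t*\one_Q)(b)$. The measures $\PP[Y\in dt]$, $\PP[Y\in dt,\,T\le C]$ and $\PP[Y\in dt,\,C\le T]$ have densities $(P_t*\Pi_0)(b)$, $(P_t*\Pi_1)(b)$ and $(P_t*\Pi_2)(b)$ respectively.
\end{lemma}

The behaviour of these functions for large $t$ is governed by the small increments of $L$. We control them through the following definition.

\begin{defi}\label{def:regular}
A probability measure $\mu$ on $\Qb$ is \emph{regular} if there is a smooth function $\chi:\R^2\to[0,1]$, equal to $1$ near the origin, such that $\mu_0=\chi\mu$ is non-zero and
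\[
\ell_r=\widehat\mu_0(r,r),\qquad \phi_r(s)=\widehat\mu_0(rs)/\ell_r
\]
satisfy the following conditions.
\begin{itemize}
\item \textbf{(H1).} For every $s\in Q$, $\phi_r(s)$ has a limit $\phi(s)\in(0,\infty)$ as $r\to\infty$.
\item \textbf{(H2).} For every compact $K\subset Q$ there are $A,\gamma>0$ such that $|\phi_r(\sigma+i\xi)|\le A(1+|\xi|)^{-\gamma}$ for all large $r$, all $\sigma\in K$ and all $\xi\in\R^2$.
\item \textbf{(H3).} The map $-\nabla\log\phi$ sends $Q$ onto $Q$.
\end{itemize}
\end{defi}

Condition (H1) is regular variation at the origin, and makes $\phi$ a Laplace transform. Condition (H2) asks for a little smoothness near the origin. Condition (H3) says that small jumps can carry the process in every direction of the quadrant. Nothing is required away from the origin. Examples are given in the next section.

\begin{lemma}\label{lem:J}
Let $\mu$ be regular and set $J(y)=\inf_{s\in Q}e^{s\cdot y}\phi(s)$ for $y\in\R^2$. Then $J$ is continuous, vanishes outside $Q$, and is homogeneous of some degree $\kappa>0$. On $Q$ it is positive and real-analytic, and the infimum is attained at a single point $s(y)$. The map $y\mapsto s(y)$ is a diffeomorphism of $Q$, and
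\begin{equation}\label{eq:J}
-\nabla\log\phi(s(y))=y,\qquad \nabla\log J(y)=s(y),\qquad J(y)=e^\kappa\phi(s(y)).
\end{equation}
Moreover $\ell_r=r^{-\kappa+o(1)}$, and for every $b\in Q$,
\begin{equation}\label{eq:LD}
\lim_{n\to\infty}\ \ell_n^{-1}\,\big[(\mu^{*n}*\one_Q)(b)\big]^{1/n}=J(b).
\end{equation}
\end{lemma}

\section{Identifiability}\label{sec:ident}

\paragraph{Classes of processes}
We consider three classes of L\'evy measures. Each comes with a probability measure $\mu$, which we call the \emph{step law}.

\begin{defi}
\
\begin{description}
\item[Class $R_1$.] $\nu$ has finite mass $\lambda>0$, and $\mu=\nu/\lambda$ is regular.
\item[Class $R_2$.] $\mu=P_1$ is regular.
\item[Class $R_3$.] $\mu=\int_0^\infty e^{-t}P_t\,dt$ is regular.
\end{description}
We put $\mathcal R=R_1\cup R_2\cup R_3$.
\end{defi}

\begin{exx}\label{ex:classes}
\
\begin{enumerate}
\item[(a)] A finite $\nu$ belongs to $R_1$ if near the origin it has a density $u^{a_1-1}v^{a_2-1}g(u,v)$, where $a_1,a_2>0$, $g$ is H\"older continuous and $g(0,0)>0$. This includes gamma or Weibull jump sizes joined by any copula whose density is H\"older continuous and positive near $(0,0)$. It also shows that $R_1$ is dense in total variation among finite L\'evy measures.
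\item[(b)] Let $L=(S^1+S^0,S^2+S^0)+L'$ with independent terms. Here $S^0,S^1,S^2$ are gamma processes, $S^0$ may be absent, and $L'$ is an arbitrary compound Poisson process with jumps in $\Qb$. Then $\nu\in R_2$.
\item[(c)] In (b), let instead $S^i$ have Laplace exponent $a_i\{(\beta_i+s)^\alpha-\beta_i^\alpha\}$, with $0<\alpha<1$ and $\beta_i\ge0$. Then $\nu\in R_3$. The case $\alpha=1/2$ gives inverse Gaussian processes.
\end{enumerate}
\end{exx}

\paragraph{Model identifiability}
We first turn equality of the observed laws into equalities between convolution powers. Objects attached to a second L\'evy measure carry a tilde.

\begin{lemma}\label{lem:reduction}
The classes $R_1,R_2,R_3$ are disjoint. Let $\nu,\tilde\nu\in\mathcal R$ give the same law of $(Y,\Delta)$ in Model I for every $z$ in a non-empty bounded set $\cZ$. Then they lie in the same class. For all large $m$ and for $i=0,1$,
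\[
\mu^{*m}*\one_Q=\tilde\mu^{*m}*\one_Q\quad\text{and}\quad \mu^{*m}*\Pi_i=\tilde\mu^{*m}*\tilde\Pi_i\qquad\text{on }\{x\}\times\cZ .
\]
If the laws agree in Model II, this also holds for $i=2$.
\end{lemma}

The next theorem is the mathematical core of the paper.

\begin{theo}[Uniqueness from convolution powers]\label{thm:powers}
Suppose that $\cZ$ has an accumulation point $z_0\in(0,\infty)$, and put $b_0=(x,z_0)$. Let $\mu$ and $\tilde\mu$ be regular, and assume that $\mu^{*m}*\one_Q=\tilde\mu^{*m}*\one_Q$ on $\{x\}\times\cZ$ for all large $m$.
\begin{enumerate}
\item[(i)] Then $\mu=\tilde\mu$ on $\{y<b_0\}$.
\item[(ii)] Let $h,\tilde h$ be locally integrable functions that vanish outside $Q$. If $\mu^{*m}*h=\tilde\mu^{*m}*\tilde h$ on $\{x\}\times\cZ$ for all large $m$, then $h=\tilde h$ almost everywhere on $\{y<b_0\}$.
\end{enumerate}
\end{theo}

\begin{theo}[Identifiability]\label{thm:main}
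Suppose that $\cZ$ has an accumulation point $z_0\in(0,\infty)$. The following holds in the class $\mathcal R$.
\begin{itemize}
\item In Model I, the law of $T$ and the restriction of $\nu$ to $[0,x)\times[0,z_0)$ are identifiable.
\item In Model II, the image of $\nu$ under $(u,v)\mapsto(u\wedge x,v\wedge z_0)$ is identifiable. So is the joint law of $(T,C)$ for every threshold $z\le z_0$.
\end{itemize}
\end{theo}

If $\cZ$ is an interval with right endpoint $z_0$, the Model II data depend on $\nu$ only through this image, so nothing more can be identified. In Model I the law of $C$ is not identifiable, since the second coordinate of a jump with $u\ge x$ has no effect on the outcome.

\paragraph{Finitely many thresholds}
The next result shows that the assumption on $\cZ$ is needed, even for smooth densities and recorded ties.

\begin{theo}[Non-identifiability]\label{thm:finite}
Let $\cZ$ be finite, and let $\nu_0(du,dv)=\lambda\alpha\beta e^{-\alpha u-\beta v}du\,dv$ with $\lambda,\alpha,\beta>0$. There is $H\in C_c^\infty(Q)$ such that, for all small $|\varepsilon|>0$, the measure $\nu_\varepsilon=\nu_0+\varepsilon H\,du\,dv$ has the following properties.
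\begin{itemize}
\item It belongs to $R_1$, and for every $z\in\cZ$ it gives the same law of $(Y,\Delta)$ as $\nu_0$ in Model II.
\item For every $t>0$, $\PP_{\nu_\varepsilon}[T>t]-\PP_{\nu_0}[T>t]$ is non-zero and has the sign of $\varepsilon$.
\end{itemize}
\end{theo}

With finitely many thresholds, data from the independent exponential model can therefore never confirm that the jump sizes are independent, although the inferred law of $T$ depends on it. Theorems \ref{thm:main} and \ref{thm:finite} together give the announced dichotomy.

\begin{coro}
Let $\cZ$ be a compact subset of $(0,\infty)$. In either model, the law of $T$ is identifiable in $\mathcal R$ if and only if $\cZ$ is infinite. The same holds in $R_1$.
\end{coro}

In the simplest case of Example \ref{ex:classes}, the thresholds need not be known.

\begin{coro}[Unknown thresholds]\label{cor:unknown}
Consider finite L\'evy measures that have a positive H\"older continuous density on a neighbourhood of the origin in $\Qb$. Let $x$ be unknown, and let $z=z(w)$ be an unknown function of an observed covariate $w$. Assume that the range of this function is infinite and relatively compact in $(0,\infty)$. Then the laws of $(Y,\Delta)$ in Model I, for all $w$, determine the law of $T$. They also determine $z(\cdot)$ up to a constant factor.
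\end{coro}

\begin{remark}
Within $R_1$, the densities of Lemma \ref{lem:density} are entire functions of $t$, so a follow-up of any positive length suffices for Theorem \ref{thm:main}. Some condition on the small jumps is unavoidable: if every jump has $v\ge\sup\cZ$, then no subject is followed beyond the first jump. We do not claim that Definition \ref{def:regular} is the weakest possible condition.
\end{remark}

\section{Consistency of the nonparametric MLE}\label{sec:mle}

Let $(Y_i,\Delta_i,z_i)$, $1\le i\le n$, be an i.i.d. sample from Model I with L\'evy measure $\nu^0$. The thresholds $z_i$ are independent of the latent processes. By Lemma \ref{lem:density}, the conditional density of the outcome is
\[
f_\nu(t,1\mid z)=(P_t*\Pi_1)(x,z),\qquad f_\nu(t,0\mid z)=(P_t*(\Pi_0-\Pi_1))(x,z).
\]
We make two assumptions.
\begin{itemize}
\item \textbf{(H4).} The support of the law of $z_1$ is an infinite compact subset of $(0,\infty)$.
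\item \textbf{(H5).} $\nu^0$ belongs to a set $\Theta\subset R_1$ that is compact in total variation.
\end{itemize}
For instance, $\Theta$ may consist of all non-negative densities $g$ on $[0,B]^2$ with $g(0,0)\ge1/B$ and with a given H\"older norm at most $B$. Let $\widehat\nu_n$ be a measurable maximizer of $\sum_i\log f_\nu(Y_i,\Delta_i\mid z_i)$ over $\Theta$.

\begin{theo}[Consistency]\label{thm:mle}
Under (H4) and (H5), $\sup_{t\ge0}\big|\PP_{\widehat\nu_n}[T\le t]-\PP_{\nu^0}[T\le t]\big|$ tends to $0$ in probability.
\end{theo}

Our identification argument is qualitative, and we obtain no rate of convergence.

\section{Appendix - Proofs}\label{sec:proofs}

The letters $A$ and $c$ denote positive constants, respectively large and small, that may change from line to line. The letters $n$ and $m$ denote integers.

\paragraph{Proof of Lemma \ref{lem:density}.}
We have $\{Y>t\}=\{L_t<b\}$. A driftless subordinator almost surely enters $[x,\infty)$ by a jump from a point strictly below $x$. This is clear in the compound Poisson case; otherwise see \cite[Chapter III, Proposition 2 and Theorem 4]{Ber96}. Hence, almost surely, $Y=t$ and $T\le C$ hold exactly when $L_{t-}<b$ and $L_{t,1}-L_{t-,1}\ge x-L_{t-,1}$. By the compensation formula, the corresponding density is $\EE[\Pi_1(b-L_{t-})]=(P_t*\Pi_1)(b)$. The other two cases are identical. \qed

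\begin{lemma}\label{lem:basic}
Let $\mu$ be regular.
\begin{enumerate}
\item[(i)] The function $\phi$ is the Laplace transform of a measure on $\Qb$ that charges no line, and $\nabla^2\log\phi$ is positive definite on $Q$. The convergence $\phi_r\to\phi$ is locally uniform on $Q+i\R^2$. For some $\kappa>0$, $\phi$ is homogeneous of degree $-\kappa$ and $\ell_r=r^{-\kappa+o(1)}$.
\item[(ii)] For every compact $K\subset Q$ there is $c>0$ such that, for large $r$,
\begin{equation}\label{eq:decay}
|\phi_r(\sigma+i\xi)|\le\phi_r(\sigma)\,(1+|\xi|^2)^{-c},\qquad\sigma\in K,\ \xi\in\R^2 .
\end{equation}
\item[(iii)] Let $\chi_1:\R^2\to[0,1]$ be smooth, compactly supported and equal to $1$ near the origin. Then (H1)--(H3) also hold for $\chi_1\mu_0$, with the same $\phi$ and an equivalent $\ell_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the continuity theorem, $\phi$ is the Laplace transform of a measure $\mu_\infty$ on $\Qb$. Since $|\phi_r(\sigma+i\xi)|\le\phi_r(\sigma)$, Vitali's theorem gives the locally uniform convergence. By (H2), the characteristic function of the probability law $e^{-\sigma\cdot y}\mu_\infty(dy)/\phi(\sigma)$ vanishes at infinity. The projections of this law thus have no atoms, and its covariance matrix $\nabla^2\log\phi(\sigma)$ is positive definite. For the same reason, $|\phi(\sigma+i\xi)|<\phi(\sigma)$ for $\xi\neq0$. Finally $\ell_{tr}/\ell_r\to\phi(t,t)$, so $\ell$ is regularly varying of some index $-\kappa$ and $\phi(ts)=t^{-\kappa}\phi(s)$. We have $\kappa>0$ because $\phi$ is strictly decreasing.

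(ii) For small $|\xi|$, use Taylor's formula for $\log\phi_r$, whose Hessians are uniformly positive definite on $K$. For large $|\xi|$, use (H2). In the remaining compact range, $|\phi_r(\sigma+i\xi)|/\phi_r(\sigma)$ stays below a constant less than $1$, by uniform convergence.

(iii) The change in $\widehat\mu_0(rs)$ is exponentially small in $r$, hence $o(\ell_r)$. This gives (H1) and (H3). Write $\chi_1(y)=\int e^{i\eta\cdot y}\psi(\eta)\,d\eta$ with $\psi$ a Schwartz function. Then
\[
\widehat{\chi_1\mu_0}(r(\sigma+i\xi))=\ell_r\int\psi(\eta)\,\phi_r(\sigma+i(\xi-\eta/r))\,d\eta .
\]
Now (H2) follows from $1+|\xi|\le(1+|\xi-\eta/r|)(1+|\eta|)$, valid for $r\ge1$.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:J}.}
By strict convexity and (H3), $-\nabla\log\phi$ is an analytic diffeomorphism of $Q$, and $s(\cdot)$ is its inverse. This gives the analyticity of $J$ and the first two identities in \eqref{eq:J}. The third is Euler's relation $s(y)\cdot y=\kappa$. The homogeneity of $J$ follows from that of $\phi$. If $y_1\le0$, letting $s_1\to\infty$ gives $J(y)=0$, because $\mu_\infty$ does not charge the axes. The case $y_2\le0$ is similar. As $J$ is non-negative and upper semicontinuous, it is continuous on the boundary of $Q$ too.

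The upper bound in \eqref{eq:LD} follows from $(\mu^{*n}*\one_Q)(b)\le e^{ns\cdot b}\widehat\mu(ns)^n$ and $\widehat\mu(ns)/\ell_n\to\phi(s)$. For the lower bound, take $y\in Q$ with $y<b$, and $s=s(y)$. Let $S_n$ be a sum of $n$ independent vectors with law proportional to $e^{-ns\cdot a}\mu_0(da)$. Its mean is $-\nabla\log\phi_n(s)$ and its covariance is $n^{-1}\nabla^2\log\phi_n(s)$, so $S_n\to y$ in probability. Therefore
\[
(\mu^{*n}*\one_Q)(b)\ge\ell_n^n\,\phi_n(s)^n\,\EE[e^{ns\cdot S_n};\,S_n<b]\ge\ell_n^nJ(y)^ne^{o(n)} .
\]
It remains to let $y\to b$. \qed

\paragraph{Verification of Example \ref{ex:classes}.}
In (b) and (c) we take $\chi=1$, so that $\widehat\mu_0$ is $e^{-\Phi}$ and $1/(1+\Phi)$ respectively. In (b), let $a_i$ be the shape parameter of $S^i$. The exponent of $L'$ has non-negative real part, and at $rs$ it tends to a finite constant. So in the three cases (H1) holds with $\phi(s)$ proportional to
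\[
s_1^{-a_1}s_2^{-a_2},\qquad s_1^{-a_1}s_2^{-a_2}(s_1+s_2)^{-a_0},\qquad \{a_1s_1^\alpha+a_2s_2^\alpha+a_0(s_1+s_2)^\alpha\}^{-1}.
\]
Each map $-\nabla\log\phi$ is homogeneous of degree $-1$, and the ratio of its coordinates takes every value in $(0,\infty)$. This gives (H3).

In (b), (H2) follows from $|\phi_r(s)|\le A|s_1|^{-a_1}|s_2|^{-a_2}$. In (c) it follows from $\re\Phi(rs)\ge c\,r^\alpha|s|^\alpha$. Both bounds hold for $\re s\in K$ and large $r$. In (a), extend $\chi g$ to a bounded H\"older function on $\R^2$. Up to a bounded factor, $\phi_r(\sigma+i\xi)$ is the Fourier transform at $\xi$ of
\[
f(y)=e^{-\sigma\cdot y}y_1^{a_1-1}y_2^{a_2-1}\one_Q(y)\,(\chi g)(y/r).
\]
There is $\gamma>0$ such that $\|f(\cdot+\eta)-f\|_1\le A|\eta|^\gamma$, uniformly in $r\ge1$ and $\sigma\in K$. The choice $\eta=\pi\xi/|\xi|^2$ gives (H2). \qed

\medskip
We will often separate the small steps from the others. Put $\mu_1=\mu-\mu_0$. This measure vanishes near the origin. So for each $B>0$ there is $l_0$ such that, for every $h$ vanishing outside $Q$ and every $m\ge l_0$,
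\begin{equation}\label{eq:binom}
\mu^{*m}*h=\sum_{l=0}^{l_0}\binom ml\,\mu_0^{*(m-l)}*\mu_1^{*l}*h\qquad\text{on }(-\infty,B]^2 .
\end{equation}

\paragraph{Proof of Lemma \ref{lem:reduction}.}
Fix $b=(x,z)$. In $R_1$ we have $P_t=e^{-\lambda t}\sum_m(\lambda t)^m\mu^{*m}/m!$, and \eqref{eq:LD} gives $-\log\PP[Y>t]\sim\lambda t$. In $R_2$, \eqref{eq:LD} gives $-\log\PP[Y>n]\sim\kappa n\log n$. In $R_3$ we have $\Phi(t,t)=t^{\kappa+o(1)}$ and $\PP[Y>t]\le e^{t(x+z)-t\Phi(t,t)}$, so $-\log\PP[Y>t]\ge t^{1+\kappa/2}$ for large $t$. Hence the classes are disjoint, and the law of $Y$ determines the class. In $R_1$ it also determines $\lambda$.

Let $h$ be $\one_Q$, $\Pi_0$ or $\Pi_1$, or also $\Pi_2$ in Model II. By Lemma \ref{lem:density}, the observed law determines $(P_t*h)(b)$ for almost every $t$. In $R_1$, the numbers $(\mu^{*m}*h)(b)$ are read from the power series of $e^{\lambda t}(P_t*h)(b)$. In $R_3$ they are obtained by integrating against $t^{m-1}e^{-t}/(m-1)!$.

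In $R_2$, choose $B$ larger than $x$ and $\sup\cZ$. By (H2), $\mu_0^{*m}$ has a continuous density for large $m$. By \eqref{eq:binom}, $\mu^{*m_0}*h$ is therefore bounded and continuous on $(-\infty,B]^2$ for some $m_0$. It follows that $(P_t*h)(b)=\EE[(\mu^{*m_0}*h)(b-L_{t-m_0})]$ is continuous in $t\ge m_0$. The two models thus give the same value at every large integer $t=m$. \qed

\paragraph{Notations and auxiliary results.}
Until the end of the proof of Theorem \ref{thm:powers}, we fix $b_0=(x,z_0)$ and a regular $\mu$. Let $(D_m)$ be a sequence of functions defined near $b_0$. We write $\rate(D_m)$ for the infimum of the numbers $M>0$ with the following property: there is $c\in(0,1)$ such that, for all large $n$,
\begin{equation}\label{eq:rate}
|\partial_z^jD_m(x,z)|\le n^j\,\ell_n^m\,M^n\qquad\text{whenever } |m-n|\le cn,\quad 0\le j\le cn,\quad|z-z_0|\le c .
\end{equation}
These derivatives are required to exist and to be continuous in $z$. The rate of a finite sum is at most the largest rate of its terms. Since $\ell_n=e^{o(n)}$, the rate is unchanged by a fixed shift of the index $m$, by multiplication by a non-zero polynomial in $m$, and by the replacement of $\ell_n$ with an equivalent sequence.

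\begin{lemma}\label{lem:flat}
Suppose that $\cZ$ accumulates at $z_0$, that $D_m=0$ on $\{x\}\times\cZ$ for all large $m$, and that $\rate(D_m)<\infty$. Then $\rate(D_m)=0$.
\end{lemma}

\begin{proof}
Take $M$ and $c$ as in \eqref{eq:rate}, and put $N=\lfloor cn\rfloor$. By Rolle's theorem, the derivatives of $D_m(x,\cdot)$ of order at most $N$ vanish at $z_0$. For $j\le N/2$ and $|z-z_0|\le\eta\le c$, Taylor's formula gives
\[
|\partial_z^jD_m(x,z)|\le\frac{\eta^{N-j}}{(N-j)!}\,n^N\ell_n^mM^n\le n^j\ell_n^mM^n\Big(\frac{2e\eta n}{N}\Big)^{N-j}.
\]
Since $N-j\ge N/2$ and $\eta$ can be taken arbitrarily small, the rate is zero.
\end{proof}

The next lemma is the classical theorem on bounded moments.

\begin{lemma}\label{lem:moments}
Let $\rho$ be a complex measure with compact support in $[0,\infty)$. If $\int t^n\rho(dt)=O(\theta^n)$ for some $\theta>0$, then $\rho$ vanishes on $(\theta,\infty)$.
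\end{lemma}

\begin{proof}
The expansion of $\int(\zeta-t)^{-1}\rho(dt)$ at infinity converges for $|\zeta|>\theta$. This function thus extends analytically across $(\theta,\infty)$, and the Stieltjes inversion formula gives the claim.
\end{proof}

For a locally integrable $h$ that vanishes outside $Q$, let $\supp h$ be its essential support and put
\[
M_h=\max_{a\in\supp h}J(b_0-a),
\]
with $M_h=0$ if the support is empty. Then $M_h=0$ if and only if $h=0$ almost everywhere on $\{y<b_0\}$. The following proposition is the main step. It says that the sign changes of $h$ cannot cause an exponential cancellation in $\mu_0^{*m}*h$.

\begin{prop}\label{prop:rate}
For every such $h$, $\rate(\mu_0^{*m}*h)=M_h$.
\end{prop}

\begin{proof}
Let $k_{n,m}$ be the density of $\ell_n^{-m}\mu_0^{*m}$, and let $K\subset Q$ be compact. By \eqref{eq:decay} and Fourier inversion, there is $c>0$ such that, for large $n$, $m\ge n/2$, $j\le cn$ and any $\sigma\in K$,
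\begin{equation}\label{eq:inv}
n^{-j}\partial_2^jk_{n,m}(y)=\frac{n^2}{4\pi^2}\int_{\R^2}e^{ns\cdot y}\,\phi_n(s)^m\,s_2^j\,d\xi,\qquad s=\sigma+i\xi .
\end{equation}
This function is continuous and vanishes outside $Q$. Its modulus is at most $n^2A^je^{n\sigma\cdot y}\phi_n(\sigma)^m$.

We choose $\sigma$ according to $y$. For $M>0$ and $0\le y\le(x,z_0+1)$, let $t\ge0$ be the least number such that $J(y+(t,t))\ge M$, and put $\sigma_M(y)=s(y+(t,t))$. The points $y+(t,t)$ stay in a bounded part of $\{J\ge M\}$. So the points $\sigma_M(y)$ stay in a compact convex set $K\subset Q$, and
\begin{equation}\label{eq:tilt}
e^{\sigma_M(y)\cdot y}\,\phi(\sigma_M(y))\le\max\{J(y),M\}.
\end{equation}

\noindent\textbf{Step 1. Upper bound.}
Let $M>M_h$. For $z$ close to $z_0$, we have $J((x,z)-a)\le M$ for all $a\in\supp h$. By \eqref{eq:inv} and \eqref{eq:tilt},
\[
n^{-j}|\partial_z^j(k_{n,m}*h)(x,z)|\le e^{o(n)}A^{j+|m-n|}M^n .
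\]
Taking $c$ small in \eqref{eq:rate} gives $\rate(\mu_0^{*m}*h)\le M$. So the rate is at most $M_h$.

From now on we assume that \eqref{eq:rate} holds for $D_m=\mu_0^{*m}*h$, with some $M<M_h$ and some $c=c_0$. We shall reach a contradiction.

\medskip\noindent\textbf{Step 2. A point of quadratic contact.}
For $N$ large enough, the function $(a,z)\mapsto J((x,z)-a)\,e^{-N(z-z_0)^2}$ attains its maximum over $\supp h\times[z_0-c_0,z_0+c_0]$ at a point $(a^*,z^*)$ with $|z^*-z_0|<c_0$. Put
\[
b^*=(x,z^*),\quad y^*=b^*-a^*,\quad s^*=s(y^*),\quad M_*=J(y^*),\quad\cY=(b^*-\supp h)\cap\Qb .
\]
Then $M_*\ge M_h>M$. Write $\sigma(y)$ for $\sigma_{M_*/2}(y)$, and $K$ for the corresponding compact set. We claim that
\begin{equation}\label{eq:gap}
e^{\sigma(y)\cdot y}\,\phi(\sigma(y))\le M_*\,e^{-c|\sigma(y)-s^*|^2},\qquad y\in\cY .
\end{equation}
If $J(y)<M_*/2$, this follows from \eqref{eq:tilt}, since $K$ is bounded. Otherwise $\sigma(y)=s(y)$, the left side equals $J(y)$, and $y$ lies in a fixed compact subset of $Q$. By maximality, for all small $|u|$,
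\[
\log J(y+(0,u))\le\log M_*+2N(z^*-z_0)u+Nu^2 .
\]
Taking $y=y^*$ shows that $2N(z^*-z_0)=s_2^*$. Put $d(y)=\log M_*-\log J(y)$. Taking $u=0$ shows that $0\le d(y)\le\log2$. Taylor's formula and \eqref{eq:J} give $d(y)\ge(s_2(y)-s_2^*)u-Au^2$. With $u$ a small multiple of $s_2(y)-s_2^*$, we get $d(y)\ge c(s_2(y)-s_2^*)^2$. By \eqref{eq:J} we also have
\[
d(y)\ge d(y)^2=\big(\log\phi(s(y))-\log\phi(s^*)\big)^2 .
\]
Since $\partial_1\phi<0$, the map $s\mapsto(\log\phi(s),s_2)$ is a diffeomorphism of $Q$ onto its image, and so is bi-Lipschitz on $K$. This proves \eqref{eq:gap}.

Together with \eqref{eq:decay}, this gives $c_1>0$ such that, uniformly in $y\in\cY$ and $s\in\sigma(y)+i\R^2$,
\begin{equation}\label{eq:maj1}
M_*^{-n}\,|e^{ns\cdot y}\phi_n(s)^n|\le e^{o(n)}(1+|s-s^*|^2)^{-c_1n}.
\end{equation}

\medskip\noindent\textbf{Step 3. A Gaussian test function.}
Let $\Sigma=\nabla^2\log\phi(s^*)$, and let $q(\zeta)=\zeta^{\top}\Sigma\zeta$ for $\zeta\in\mathbb C^2$. For complex $s$ near $s^*$,
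\begin{equation}\label{eq:taylor}
\log\phi(s)-\log M_*=-s\cdot y^*+\tfrac12q(s-s^*)+O(|s-s^*|^3).
\end{equation}
Fix $\omega\in\R^2$. Below, only the terms $o(n)$, the constants in $O(e^{-\delta n})$ and the meaning of ``large $n$'' may depend on $\omega$. Define
\begin{align*}
g(y)&=s^*\cdot(y-y^*)-\tfrac12(y-y^*)^\top\Sigma^{-1}(y-y^*),\\
\Gamma_n(s)&=\frac{n\sqrt{\det\Sigma}}{2\pi}\exp\Big(-ns\cdot y^*+\frac n2\,q\big(s-s^*-i\omega/n\big)\Big).
\end{align*}
The Gaussian integral gives, for any real $\sigma$,
\begin{equation}\label{eq:gauss}
\int_{\R^2}e^{ns\cdot y}\,\Gamma_n(s)\,d\xi=e^{ng(y)+i\omega\cdot(y-y^*)},\qquad s=\sigma+i\xi .
\end{equation}
Let $\cY_0$ be the intersection of $\cY$ with a small ball centred at $y^*$. If the ball is small enough, the cubic term of \eqref{eq:taylor} at $\sigma(y)$ is absorbed by the quadratic term of \eqref{eq:gap}. Hence, after decreasing $c_1$, we have for $y\in\cY_0$ and $s\in\sigma(y)+i\R^2$
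\begin{equation}\label{eq:maj2}
|e^{ns\cdot y}\,\Gamma_n(s)|\le e^{o(n)}(1+|s-s^*|^2)^{-c_1n}.
\end{equation}
On $\cY\setminus\cY_0$, the distance $|\sigma(y)-s^*|$ is bounded below. Indeed $\sigma(y)=s(y')$, where either $y'=y$ or $J(y')=M_*/2$.

\medskip\noindent\textbf{Step 4. Polynomial approximation.}
By \eqref{eq:inv}, raising $m$ multiplies the integrand by $\phi_n(s)$, and differentiating multiplies it by $s_2$. We therefore approximate $\Xi_n=M_*^n\,\Gamma_n\,\phi_n^{-n}$ by a polynomial in these two quantities. Put
\[
\Psi_n(s)=\big(\phi_n(s)-\phi_n(s^*),\ s_2-s_2^*\big).
\]
Near $s^*$ in $\mathbb C^2$, these maps converge uniformly to a map with invertible differential. So for large $n$ they are injective on a fixed ball around $s^*$. Their inverses are holomorphic and uniformly Lipschitz on a fixed bidisc around $0$. Also $|\Psi_n(s)|\le A|s-s^*|$ whenever $\re s\in K$, because $|\nabla\phi_n(s)|\le|\nabla\phi_n(\re s)|$.

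Let $\varepsilon>0$ be small; the constants $A,c_1,c_2$ do not depend on it. By \eqref{eq:taylor}, for large $n$ we have $|\Xi_n\circ\Psi_n^{-1}|\le e^{A\varepsilon^3n}$ on the bidisc of radius $\varepsilon$. Let $\mathcal P_n$ be the Taylor polynomial of this function at $0$, of total degree $d=\lfloor\varepsilon^{5/2}n\rfloor$. By Cauchy's estimates, its coefficients of degree $k$ are at most $e^{A\varepsilon^3n}\varepsilon^{-k}$. So there is $c_2>0$ such that, for $\re s\in K$ and $t=|s-s^*|$,
\begin{align}
|\mathcal P_n(\Psi_n(s))-\Xi_n(s)|&\le e^{A\varepsilon^3n-d}&&\text{if }t\le c_2\varepsilon,\label{eq:near}\\
|\mathcal P_n(\Psi_n(s))|\le e^{A\varepsilon^3n}(1+At/\varepsilon)^d&\le e^{A\varepsilon^3n}(1+t^2)^{A\sqrt\varepsilon\,n}&&\text{if }t>c_2\varepsilon.\label{eq:far}
\end{align}
The last inequality uses $t/\varepsilon\le t^2/(c_2\varepsilon^2)$ and Bernoulli's inequality $1+At^2/\varepsilon^2\le(1+t^2)^{A/\varepsilon^2}$.

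Now define
\[
R_n(y)=M_*^{-n}\int_{\R^2}e^{ns\cdot y}\,\phi_n(s)^n\,\mathcal P_n(\Psi_n(s))\,d\xi .
\]
By \eqref{eq:inv}, for small $\varepsilon$ this does not depend on $\re s\in K$. It is a linear combination of the functions $n^{-j}\partial_2^jk_{n,n+l}$ with $j,l\ge0$ and $j+l\le d$. The moduli of the coefficients add up to at most $M_*^{-n}e^{A\varepsilon^3n}(A/\varepsilon)^d$. Our assumption \eqref{eq:rate} at $z=z^*$ therefore gives
\begin{equation}\label{eq:small}
\Big|\int_{\cY}R_n(y)\,h(b^*-y)\,dy\Big|\le(M/M_*)^n\,e^{A\varepsilon^3n}(A/\varepsilon)^d .
\end{equation}

Next we compute $R_n(y)$ for $y\in\cY$, using $\re s=\sigma(y)$. Take $\varepsilon$ so small that $A\sqrt\varepsilon\le c_1/2$.
\begin{itemize}
\item By \eqref{eq:maj1} and \eqref{eq:far}, the region $t>c_2\varepsilon$ contributes at most $e^{A\varepsilon^3n+o(n)}(1+c_2^2\varepsilon^2)^{-c_1n/4}$. If $y\notin\cY_0$ and $\varepsilon$ is small, this region is the whole domain of integration.
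\item In the region $t\le c_2\varepsilon$, we replace $\mathcal P_n\circ\Psi_n$ by $\Xi_n$. By \eqref{eq:maj1} and \eqref{eq:near}, the error is at most $e^{A\varepsilon^3n-\varepsilon^{5/2}n+o(n)}$. The integrand becomes $e^{ns\cdot y}\Gamma_n(s)$.
\item For $y\in\cY_0$, we extend the latter integral to all $\xi$. By \eqref{eq:maj2}, the error is at most $e^{o(n)}(1+c_2^2\varepsilon^2)^{-c_1n/2}$.
\end{itemize}
As $\varepsilon\to0$ we have $\varepsilon^3\ll\varepsilon^{5/2}\ll\varepsilon^2$ and $\varepsilon^{5/2}\log(A/\varepsilon)\to0$. We can thus fix $\varepsilon$ so that these three errors and the right side of \eqref{eq:small} are all $O(e^{-\delta n})$, with $\delta>0$ independent of $\omega$. By \eqref{eq:gauss},
\[
\int_{\cY_0}e^{ng(y)}\,e^{i\omega\cdot y}\,h(b^*-y)\,dy=O(e^{-\delta n}).
\]

\noindent\textbf{Step 5. Conclusion.}
Apply Lemma \ref{lem:moments} to the image of $e^{i\omega\cdot y}h(b^*-y)\one_{\cY_0}(y)\,dy$ under $y\mapsto e^{g(y)}$. We obtain
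\[
\int_{\cY_0\cap\{g>-\delta\}}e^{i\omega\cdot y}\,h(b^*-y)\,dy=0\qquad\text{for every }\omega\in\R^2 .
\]
Hence $h(b^*-y)=0$ for almost every $y\in\cY_0\cap\{g>-\delta\}$. Since $y^*\in Q$ and $g(y^*)=0$, the function $h$ vanishes almost everywhere near $a^*$. This contradicts $a^*\in\supp h$.
\end{proof}

Let $\rho$ be a finite measure on $\Qb$ that vanishes near the origin. The support of $\rho*h$ is contained in $\supp\rho+\supp h$, and $J$ is strictly increasing in each variable on $Q$. Therefore
\begin{equation}\label{eq:strict}
M_{\rho*h}<M_h\quad\text{or}\quad M_{\rho*h}=M_h=0 .
\end{equation}
We apply Proposition \ref{prop:rate} to each term of \eqref{eq:binom} and use \eqref{eq:strict}. This gives
\begin{equation}\label{eq:full}
\rate(\mu^{*m}*h)=M_h,\qquad\text{and}\qquad\rate\big((\mu^{*m}-\mu_0^{*m})*h\big)<M_h\ \text{ if }M_h>0 .
\end{equation}

\paragraph{Proof of Theorem \ref{thm:powers}.}
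We show in turn that the two laws have the same limit $\phi$, that they agree near the origin, and that they agree on the rectangle.

\medskip\noindent\textbf{Step 1. The limits agree.}
By \eqref{eq:LD}, $\tilde\ell_n/\ell_n$ converges to some $\theta\in(0,\infty)$, and $J(x,z)=\theta\tilde J(x,z)$ for $z\in\cZ$. In particular $\kappa=\tilde\kappa$. By analyticity in $z$ and homogeneity, $J=\theta\tilde J$ on $Q$. Since $\phi(s)=\max_{y\in Q}e^{-s\cdot y}J(y)$, we get $\phi=\theta\tilde\phi$. Evaluating at $(1,1)$ gives $\theta=1$. So we may use $\ell_n$ for both laws, and we redefine $\tilde\phi_n(s)=\widehat{\tilde\mu}_0(ns)/\ell_n$.

By \eqref{eq:full} and Lemma \ref{lem:flat},
\begin{equation}\label{eq:zero}
\rate\big((\mu^{*m}-\tilde\mu^{*m})*\one_Q\big)=0 .
\end{equation}
Since $M_{\one_Q}=J(b_0)$, the second part of \eqref{eq:full} then gives
\begin{equation}\label{eq:less}
\rate\big((\mu_0^{*m}-\tilde\mu_0^{*m})*\one_Q\big)<J(b_0).
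\end{equation}

\noindent\textbf{Step 2. An estimate for all $m$ and $z$.}
Put now $s^*=s(b_0)$ and $\zeta_*=\phi(s^*)$. Let $F_{n,m}(z)=\ell_n^{-m}(\mu_0^{*m}*\one_Q)(x,z)$, and define $\tilde F_{n,m}$ likewise. We claim that there is $\delta>0$ such that, for large $n$, all $m\ge1$ and all $z>0$,
\begin{equation}\label{eq:global}
|F_{n,m}(z)-\tilde F_{n,m}(z)|\le\zeta_*^m\,e^{ns^*\cdot(x,z)}\,e^{-\delta(n+m+nz)} .
\end{equation}
Let $\tau=m/n$. As $J(b_0)=\zeta_*e^{s^*\cdot b_0}$, the claim follows from \eqref{eq:less} when $|\tau-1|+|z-z_0|\le\varepsilon$, for a small fixed $\varepsilon$. Outside this region, $\|(x,z)-\tau b_0\|_1\ge c(1+\tau+z)$. There we use Chernoff's bound at $s=s^*+\eta\iota$, where $\eta>0$ is small and $\iota\in\{-1,1\}^2$. For large $n$,
\[
F_{n,m}(z)\le e^{ns\cdot(x,z)}\phi_n(s)^m\le\zeta_*^m\,e^{ns^*\cdot(x,z)}\exp\Big(n\eta\,\iota\cdot\big((x,z)-\tau b_0\big)+Am\eta^2\Big).
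\]
Choose $\iota$ so that the scalar product equals $-\|(x,z)-\tau b_0\|_1$, and take $\eta\le c/(2A)$. The same bound holds for $\tilde F_{n,m}$, and both functions are non-negative. This proves \eqref{eq:global}.

\medskip\noindent\textbf{Step 3. The laws agree near the origin.}
For real $(\zeta,\sigma_2)$ near $(\zeta_*,s_2^*)$, consider the renewal sum
\[
U_n(\zeta,\sigma_2)=\sum_{m\ge1}\zeta^{-m}\int_0^\infty n\sigma_2\,e^{-n\sigma_2z}F_{n,m}(z)\,dz .
\]
By \eqref{eq:global}, $U_n-\tilde U_n=O(e^{n(xs_1^*-\delta)})$, uniformly in a neighbourhood of $(\zeta_*,s_2^*)$. We evaluate $U_n$ by a shift of contour, as in the renewal theorem with exponential remainder \cite{Sto65}.

On the line $\re p=s_1^*$, the only zero of $p\mapsto\phi(p,s_2^*)-\zeta_*$ is the simple zero $s_1^*$. By (H2), it is also the only zero in a strip $|\re p-s_1^*|\le\eta$, for some $\eta\in(0,s_1^*)$. Take $n$ large and $(\zeta,\sigma_2)$ in a small fixed neighbourhood of $(\zeta_*,s_2^*)$. By (H2) and Rouch\'e's theorem, $\phi_n(\cdot,\sigma_2)-\zeta$ has exactly one zero $p_n=p_n(\zeta,\sigma_2)$ in this strip, and is bounded away from $0$ on the two boundary lines. This zero is real, and $\partial_\zeta p_n=1/\partial_1\phi_n(p_n,\sigma_2)$. Laplace inversion in $x$ and summation of the geometric series give
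\[
U_n=\frac1{2\pi i}\int_{\re p=s_1^*+\eta}e^{nxp}\,\frac{\phi_n(p,\sigma_2)}{\zeta-\phi_n(p,\sigma_2)}\,\frac{dp}p .
\]
The integral converges absolutely by (H2). Moving the line to $\re p=s_1^*-\eta$, we obtain
\[
U_n=-\zeta\,\partial_\zeta\big[I_n(p_n)\big]+O(e^{nx(s_1^*-\eta)}),\qquad\text{where } I_n(p)=\int_{s_1^*-\eta}^pe^{nxt}\,\frac{dt}t .
\]
The same holds for $\tilde U_n$, with a zero $\tilde p_n$. After decreasing $\delta$, we thus have
\[
\partial_\zeta\big[I_n(p_n)-I_n(\tilde p_n)\big]=O(e^{n(xs_1^*-\delta)}).
\]
Fix $\zeta_1$ slightly larger than $\zeta_*$. For $\sigma_2$ close to $s_2^*$ and large $n$, both zeros at $\zeta=\zeta_1$ are below $s_1^*-c$. We integrate from $\zeta$ to $\zeta_1$ and decrease $\delta$ again. Uniformly in a smaller neighbourhood,
\[
I_n(p_n)-I_n(\tilde p_n)=O(e^{n(xs_1^*-\delta)}).
\]
Let $\sigma\in Q$ be close to $s^*$, with $x|\sigma_1-s_1^*|<\delta/2$, and take $\zeta=\phi_n(\sigma)$. Then $p_n=\sigma_1$ and $\tilde p_n\to\sigma_1$. The mean value theorem gives $\tilde p_n-\sigma_1=O(e^{-\delta n/2})$, and hence
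\[
\phi_n(\sigma)-\tilde\phi_n(\sigma)=\tilde\phi_n(\tilde p_n,\sigma_2)-\tilde\phi_n(\sigma_1,\sigma_2)=O(e^{-\delta n/2}).
\]

Put $\rho=\mu_0-\tilde\mu_0$. We have shown that $\widehat\rho(n\sigma)=O(e^{-\delta n/2})$ for all $\sigma$ near $s^*$. By Lemma \ref{lem:moments}, $\int\psi(\sigma\cdot y)\,\rho(dy)=0$ for these $\sigma$ and for every smooth $\psi$ that vanishes on $[\delta/4,\infty)$. Differentiating in $\sigma$ at $s^*$ gives
\[
\int y_1^jy_2^k\,\psi^{(j+k)}(s^*\cdot y)\,\rho(dy)=0,\qquad j,k\ge0 .
\]
Differentiation maps this class of functions $\psi$ onto itself. So each compactly supported measure $\psi(s^*\cdot y)\rho(dy)$ has all its moments equal to zero, and must vanish. Hence $\mu=\tilde\mu$ near the origin.

\medskip\noindent\textbf{Step 4. Proof of (i).}
By Lemma \ref{lem:basic}(iii), we may now take $\mu_0=\tilde\mu_0$. Put
\[
f=(\mu-\tilde\mu)*\one_Q=(\mu_1-\tilde\mu_1)*\one_Q,\qquad\rho_l=\sum_{k=0}^{l-1}\mu_1^{*k}*\tilde\mu_1^{*(l-1-k)} .
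\]
By \eqref{eq:binom}, near $b_0$,
\[
(\mu^{*m}-\tilde\mu^{*m})*\one_Q=m\,\mu_0^{*(m-1)}*f+\sum_{l=2}^{l_0}\binom ml\,\mu_0^{*(m-l)}*\rho_l*f .
\]
Suppose that $M_f>0$. By Proposition \ref{prop:rate}, the first term on the right has rate $M_f$. The other terms have smaller rates by \eqref{eq:strict}, and the left side has rate $0$ by \eqref{eq:zero}. This is impossible. So $f=0$ almost everywhere on $\{y<b_0\}$, and then everywhere on this set by left-continuity. This proves (i).

\medskip\noindent\textbf{Step 5. Proof of (ii).}
By \eqref{eq:full} and Lemma \ref{lem:flat}, the sequence $\mu^{*m}*h-\tilde\mu^{*m}*\tilde h$ has rate $0$. By (i), the functions $(\mu_1^{*l}-\tilde\mu_1^{*l})*\tilde h$ vanish on $\{y<b_0\}$. So $(\mu^{*m}-\tilde\mu^{*m})*\tilde h$ has rate $0$ too, by \eqref{eq:binom} and Proposition \ref{prop:rate}. Subtracting, we find that $\mu^{*m}*(h-\tilde h)$ has rate $0$. By \eqref{eq:full}, $M_{h-\tilde h}=0$. \qed

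\paragraph{Proof of Theorem \ref{thm:main}.}
We may replace $\cZ$ by a bounded subset that accumulates at $z_0$. Let $\nu,\tilde\nu\in\mathcal R$ give the same observed laws. By Lemma \ref{lem:reduction} and Theorem \ref{thm:powers}(ii), $\Pi_i=\tilde\Pi_i$ almost everywhere on $\{y<b_0\}$. This holds for $i=0,1$ in Model I and for $i=0,1,2$ in Model II. By left-continuity, the equalities hold everywhere on $(0,x]\times(0,z_0]$.

On this rectangle, the increments of $\Pi_0$ determine $\nu$ on $[0,x)\times[0,z_0)$. The function $\Pi_1$ determines the L\'evy measure of the first component after its jumps are truncated at $x$. This truncation does not change $T$, so the law of $T$ is determined. In Model II we also know $\Pi_2$, and
\[
\nu\{u\ge y_1,\ v\ge y_2\}=(\Pi_1+\Pi_2-\Pi_0)(y).
\]
These functions determine the image of $\nu$ under $(u,v)\mapsto(u\wedge x,v\wedge z_0)$. For $z\le z_0$, this truncation of the jumps does not change $(T,C)$. \qed

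\paragraph{Proof of Theorem \ref{thm:finite}.}
We perturb the jump law only where $u>x/2$, which makes the problem linear. We then cancel the effect at each threshold by sliding mass along hyperbolas.

\medskip\noindent\textbf{Step 1. Linear conditions.}
For a jump law $\mu$, let $\mu_X$ and $\mu_Z$ be its projections on the two axes, seen as measures on $\Qb$. By Lemma \ref{lem:density}, the law of the outcome in Model II is determined by $\lambda$ and by the values at $b=(x,z)$ of
\begin{equation}\label{eq:three}
\mu^{*m}*\one_Q,\qquad\mu^{*m}*\mu_Z*\one_Q,\qquad\mu^{*m}*\mu_X*\one_Q,\qquad m\ge0 .
\end{equation}
Let $\gamma_{k,l}$ be the product of the gamma laws with shapes $k,l$ and rates $\alpha,\beta$, where shape $0$ means $\delta_0$. We start from $\mu=\gamma_{1,1}$.

Take a non-zero $\psi\ge0$ in $C_c^\infty(0,\eta)$, where $\eta>0$ will be chosen below. Define
\[
G_1(x-p)=-e^{\alpha p}\,p\,\psi'(p),\qquad B(x-p,v)=e^{\alpha p}\,\psi(p)\,(1-e^{-\beta v})_+ .
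\]
We look for a smooth function $G(u,v)$ with the following properties. It vanishes for $u$ outside a compact subset of $(x/2,x)$, it vanishes for $v$ below some positive number, and it equals $G_1(u)$ for large $v$. Then $H=\lambda\,\partial_u\partial_vG$ belongs to $C_c^\infty(Q)$ and has integral zero. For small $|\varepsilon|$, the measure $\nu_\varepsilon$ is positive, has mass $\lambda$, and belongs to $R_1$.

The perturbation adds $\varepsilon G$ to $\mu*\one_Q$, adds $\varepsilon G_1(u)\one_{\{v>0\}}$ to $\mu_X*\one_Q$, and leaves $\mu_Z$ unchanged. A convolution of two perturbations is carried by $\{u>x\}$, so it does not contribute to \eqref{eq:three}. Moreover $-\int p^m\psi'(p)\,dp=m\int p^{m-1}\psi(p)\,dp$, which gives
\[
\big(\gamma_{m,m}*(G_1\one_{\{v>0\}})\big)(b)=m\,(\gamma_{m,m-1}*B)(b),\qquad m\ge1 .
\]
Thus the quantities \eqref{eq:three} are unchanged for $m=0$. For $m=k+1$, they change by $\varepsilon m$ times
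\begin{equation}\label{eq:conditions}
(\gamma_{k,k}*G)(b),\qquad(\gamma_{k,k+1}*G)(b),\qquad\big(\gamma_{k+1,k}*(G+B)\big)(b).
\end{equation}
We must make these vanish for all $k\ge0$ and all $z\in\cZ$.

\medskip\noindent\textbf{Step 2. Construction of $G$.}
For a continuous function $f$, put $f^z(p,q)=e^{-\alpha p-\beta q}f(x-p,z-q)$. For $\theta>1$, define $\mathcal U_\theta^zf$ by $(\mathcal U^z_\theta f)^z(p,q)=f^z(p/\theta,\theta q)$. A change of variables gives
\begin{equation}\label{eq:flow}
(\gamma_{k,l}*\mathcal U_\theta^zf)(x,z)=\theta^{k-l}\,(\gamma_{k,l}*f)(x,z),\qquad k,l\ge0 .
\end{equation}
If $f$ vanishes for $v\le0$, then $\mathcal U_\theta^zf$ vanishes for $v\le z(1-1/\theta)$.

Write $\cZ=\{z_1<\dots<z_N\}$. Choose $\theta_0>1$ with $z_j(1-1/\theta_0)>z_{j-1}$ for $2\le j\le N$, and then $\eta$ with $(2\theta_0)^N\eta<x/2$. Choose $w_1,w_2\in C_c^\infty(\theta_0,2\theta_0)$ whose moments of orders $-1,0,1$ are $(1,1,1)$ and $(0,0,1)$ respectively. Set $G^{(0)}=0$ and
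\[
G^{(j)}=G^{(j-1)}-\int\Big(w_1(\theta)\,\mathcal U_\theta^{z_j}G^{(j-1)}+w_2(\theta)\,\mathcal U_\theta^{z_j}B\Big)\,d\theta,\qquad1\le j\le N .
\]
By \eqref{eq:flow}, $G^{(j)}$ makes \eqref{eq:conditions} vanish at $z_j$. The $j$-th correction is zero for $v\le z_{j-1}$, so it does not disturb the earlier thresholds. Hence $G^{(N)}$ makes \eqref{eq:conditions} vanish on all of $\cZ$. It is zero for $v\le z_1(1-1/\theta_0)$. It is also zero for $x-u$ outside a compact subset of $(0,(2\theta_0)^N\eta)$.

The functions $G^{(j)}$ are smooth. To see this, note that $B^z(p,q)=\psi(p)(e^{-\beta q}-e^{-\beta z})_+$. So $\int w_2(\theta)B^z(p/\theta,\theta q)\,d\theta$ is smooth for $q<z/(2\theta_0)$. The substitution $t=\theta q$ shows that it is smooth for $q>0$ as well.

Finally put $G=\chi(v)G^{(N)}+(1-\chi(v))G_1(u)$, where $\chi$ is smooth, equal to $1$ for $v\le z_N$ and to $0$ for $v\ge z_N+1$. This does not change \eqref{eq:conditions}, and $G$ has all the required properties.

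\medskip\noindent\textbf{Step 3. The law of $T$.}
Consider the probability that the first component is below $x$ after $m$ jumps. It is unchanged for $m\le1$. For $m\ge2$, it changes by
\[
\varepsilon\,m(m-1)\,\frac{\alpha^{m-1}}{(m-2)!}\int p^{m-2}\psi(p)\,dp ,
\]
which is non-zero and has the sign of $\varepsilon$. Since $\PP[T>t]$ is a Poisson mixture of these probabilities, the theorem follows. \qed

\paragraph{Proof of Corollary \ref{cor:unknown}.}
Rescaling a component of $L$ together with its threshold changes neither $(T,C)$ nor the assumptions. So we may suppose that $x=1$ and $z(w_0)=1$ for some fixed $w_0$. Here $\phi(s)=1/(s_1s_2)$, so $J(y)=e^2y_1y_2$. As in the proof of Lemma \ref{lem:reduction}, the law of $Y$ given $w$ determines the numbers $c_n(w)=(\mu^{*n}*\one_Q)(1,z(w))$. By \eqref{eq:LD}, $z(w)=\lim_n\{c_n(w)/c_n(w_0)\}^{1/n}$. The thresholds are therefore known, and Theorem \ref{thm:main} applies. \qed

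\paragraph{Proof of Theorem \ref{thm:mle}.}
For finite $\nu$ of mass $\lambda$, we have $P_t=e^{-\lambda t}\sum_mt^m\nu^{*m}/m!$. So $f_\nu(t,\delta\mid z)$ is continuous in $\nu$ for the total variation norm. It is bounded by the largest mass in $\Theta$. Comparing with the density $e^{-t}/2$ on $(0,\infty)\times\{0,1\}$ gives $\EE\log f_{\nu^0}\ge-\EE[T]-\log2>-\infty$.

Wald's consistency theorem \cite[Theorem 5.14]{vdV98} applies to a log-likelihood that is upper semicontinuous and bounded above on a compact metric space. It shows that the distance from $\widehat\nu_n$ to the set $\Theta_0$ of maximizers of $\nu\mapsto\EE\log f_\nu$ tends to $0$ in probability. Each $\nu\in\Theta_0$ gives the same law of $(Y,\Delta)$ as $\nu^0$ for almost every threshold. By (H4), these thresholds have an accumulation point in $(0,\infty)$. By Theorem \ref{thm:main}, $\nu$ and $\nu^0$ give the same law of $T$.

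Finally, $\PP_\nu[T\le t]$ is continuous in $\nu$ for each $t$, and is a continuous distribution function in $t$. By P\'olya's theorem it depends continuously on $\nu$ for the uniform norm. The result follows from the compactness of $\Theta$. \qed

\end{document}
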